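\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\close}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\la}{la}
\DeclareMathOperator{\pk}{pk}

\begin{document}

\title[Cuts, Cliques and the Metrics of Graph Layouts]{Cuts and Cliques
Determine the Metrics of\\ Graph Layouts up to a Constant Factor}
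\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $Q_n$ be the convex hull of the metrics of $n$ points on a line whose
mutual distances are at least $1$. Its members are $\ell_1$-embeddable and
satisfy the clique inequalities. We prove a converse: every metric with these
two properties agrees with a member of $Q_n$, entry by entry, up to an absolute
constant factor. In particular, for non-negative weights, the cut cone and the
clique inequalities form a relaxation of the Minimum Linear Arrangement Problem
with bounded integrality gap. We deduce this from an approximate min-max
theorem. The cost of an optimal arrangement is within a constant factor of the
best bound obtained by packing subgraphs fractionally and applying the
elementary sparsest-cut bound to each of them. The constant is large, and the
proofs do not give a polynomial-time algorithm.
\end{abstract}

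\maketitle

\section{Introduction} \label{se:intro}

A {\it layout}\/ of the set $[n]=\{1,\dots,n\}$ is a permutation $\pi$ of it.
With a layout one associates the metric $D(\pi)$, in which $i$ and $j$ are at
distance $\abs{\pi(i)-\pi(j)}$. The convex hull of these metrics is a polytope
$P_n$. If the points may occupy any real positions at mutual distance at
least~$1$, the convex hull becomes an unbounded set $Q_n$, which was studied by
Letchford, Reinelt, Seitz and Theis \cite{LRST}. Every $d\in Q_n$ has two
evident properties:
\begin{itemize}
\item it is $\ell_1$-embeddable, i.e., it lies in the cut cone $\CUT_n$;
\item it satisfies the {\it clique inequalities}
\begin{equation}\label{eq:clique}
  \sum_{\{i,j\}\subseteq S} d(i,j)\ \ge\ \binom{\abs S+1}{3}
  \qquad (S\subseteq[n],\ \abs S\ge2).
\end{equation}
\end{itemize}
We write $R_n$ for the set of all metrics with these properties.

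Neither property refers to an ordering of the points, and $R_n$ contains point
sets of high dimension which bear no resemblance to a line. We show that the
two properties nevertheless characterise $Q_n$, up to a factor in each distance
that does not depend on~$n$.

There are two reasons for wanting such a result. First, the closure of $Q_n$
inherits a facet from every facet of $P_n$ and of $\CUT_n$ \cite{LRST}, so that
an exact description is out of reach. It is then natural to ask how much is
missed by the simplest inequalities. Second, lower bounds for the Minimum
Linear Arrangement Problem are commonly derived from cuts, and the classical
arguments lose an unbounded factor because the same edge is used on many
scales. We show that, for non-negative weights, only a constant factor need be
lost. In fact it suffices to satisfy the clique inequalities {\it one at a
time}, with a different $\ell_1$-embeddable semimetric for each set~$S$.

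The paper is organised as follows. Section~\ref{se:lit} reviews earlier work.
In Section~\ref{se:main} we state the min-max theorem and derive from it the
results on $P_n$, $Q_n$ and $R_n$. Section~\ref{se:halving} contains the main
tool, a proposition on rerouting flows, and Section~\ref{se:proof} uses it to
prove the theorem. Section~\ref{se:end} lists some open questions.

We end the introduction with our notation. A {\it weighting}\/ on a finite set
$V$ is a non-negative function on the unordered pairs of distinct elements
of~$V$. Inequalities between weightings or vectors are meant entry by entry,
and
\[
  w\cdot d=\sum_{\{i,j\}\subseteq V}w(i,j)\,d(i,j),\qquad
  w(X,Y)=\sum_{i\in X}\sum_{j\in Y}w(i,j)
\]
for disjoint sets $X$ and $Y$. The restriction of $w$ to the pairs in $S$ is
$w|_S$. A weighting or vector on a subset is extended by zero when needed. For
$b\in\RR^V$ we put $b(X)=\sum_{i\in X}b(i)$, and $\chi^S$ is the characteristic
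vector of~$S$. In a metric space, $B(i,r)$ is the closed ball with centre $i$
and radius~$r$. Throughout, $C$ denotes the constant $10^{15}$, which we have
not tried to reduce.

\section{Literature Review} \label{se:lit}

Subsection~\ref{sub:lit1} deals with the convex sets in
Table~\ref{tab:sets}, Subsection~\ref{sub:lit2} with linear arrangements, and
Subsection~\ref{sub:lit3} with the techniques that we borrow.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$\CUT(S)$, $\CUT_n$ & $\ell_1$-embeddable semimetrics on $S$, on $[n]$\\
$P_n$ & convex hull of the metrics $D(\pi)$\\
$Q_n$ & convex hull of the $1$-separated line metrics\\
$R_n$ & members of $\CUT_n$ that satisfy \eqref{eq:clique}\\
\bottomrule
\end{tabular}
\medskip
\caption{Convex sets of semimetrics}\label{tab:sets}
\end{table}

\subsection{Cones and polyhedra of metrics} \label{sub:lit1}

For $U\subseteq S$, the cut semimetric $d_U$ equals $1$ on the pairs separated
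by $U$ and $0$ on the others. These semimetrics generate the full-dimensional
cone $\CUT(S)$; see \cite{DL}. Amaral and Letchford \cite{AL} found several
classes of facets of $P_n$, among them the clique inequalities. It is shown in
\cite{LRST} that $Q_n$ is not closed for $n\ge4$, that
\begin{equation}\label{eq:minkowski}
  \close{Q_n}=P_n+\CUT_n,
\end{equation}
and that all clique inequalities define facets of $\close{Q_n}$.

A metric $d$ on $S$ has {\it average distortion}\/ at most $\alpha$ if some
$\rho\in\CUT(S)$ satisfies $\rho\le\alpha d$ and has a sum of distances at
least that of~$d$. This quantity governs the integrality gap of the uniform
sparsest cut problem. It is $O(\log\abs S)$ in general \cite{LR}, and
$O(\sqrt{\log\abs S})$ for metrics of negative type \cite{ARV}. It is $O(1)$
for subsets of shortest-path metrics of weighted graphs that exclude a fixed
minor \cite{KPR,Rab}.

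\subsection{Linear arrangements} \label{sub:lit2}

Given a weighting $w$ on $[n]$, the Minimum Linear Arrangement Problem (MinLA)
asks for
\[
  \la(w)=\min_\pi\, w\cdot D(\pi).
\]
Recursive bisection turns an $\alpha$-approximation for balanced cuts into an
$O(\alpha\log n)$-approximation for MinLA \cite{LR}. Even, Naor, Rao and
Schieber \cite{ENRS} introduced the relaxation by {\it spreading metrics}. For
metrics, their constraints are equivalent to \eqref{eq:clique} up to a constant
factor. Rao and Richa \cite{RR} bounded the integrality gap of this relaxation
by $O(\log n)$, and by $O(\log\log n)$ for planar graphs. For spreading metrics
of negative type, the bound $O(\sqrt{\log n}\log\log n)$ was proved in
\cite{CHKR,FL}, and the gap is known to be unbounded \cite{DKSV}. See
\cite{CLS} for computational work on lower bounds, and \cite{AS,Dyn} for recent
work on approximation algorithms.

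The upper bound of \cite{CHKR,FL} applies to $R_n$, since $\ell_1$-embeddable
metrics are of negative type. Its proof sweeps through the points with a
real-valued Lipschitz function. This already loses a factor of order
$\sqrt{\log n}$ on the Hamming cube, and combining the scales loses a further
$\log\log n$. We know of no earlier bound for $R_n$ that is independent of~$n$.
For the related problem of hierarchical clustering, where the scales contribute
separately to the objective, Charikar and Chatziafratis \cite{CC} showed that
recursive sparsest cuts lose only a constant factor.

\subsection{Well-linked sets} \label{sub:lit3}

Partitions of a graph into sets whose boundary edges are well linked were
developed by R\"acke \cite{Rae} and by Chekuri, Khanna and Shepherd \cite{CKS}.
Lemma~\ref{le:linked} is a standard statement of this kind. Chuzhoy \cite{Chu}
used such partitions to construct vertex sparsifiers, and we take from her work
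the idea of lowering congestion by sharing a routing task among several
disjoint well-linked sets. Lemma~\ref{le:chain} uses the familiar construction
of a lexicographically balanced flow (compare \cite{Meg}). That a long chain of
nested cuts costs little more than a single cut in a layout is the central
observation of \cite{RR}. The new ingredients are
Proposition~\ref{pr:halving} and the way it is used in Section~\ref{se:proof}.

\section{On $Q_n$ and its Relaxation $R_n$} \label{se:main}

\subsection{A min-max theorem} \label{sub:minmax}

Let $u$ be a weighting on a set $S$ with $\abs S\ge2$. Its {\it sparsity}\/ is
\[
  \phi_S(u)=\min_{\emptyset\ne X\subsetneq S}
  \frac{u(X,S\setminus X)}{\abs X\,\abs{S\setminus X}}.
\]
By writing $\rho$ as a conic combination of cut semimetrics, we see that
\begin{equation}\label{eq:sparse}
  u\cdot\rho\ \ge\ \phi_S(u)\sum_{\{i,j\}\subseteq S}\rho(i,j)
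  \qquad(\rho\in\CUT(S)).
\end{equation}
Thus $u\cdot d\ge\phi_S(u)\binom{\abs S+1}{3}$ for every $d\in R_n$. Bounds of
this form can be added up.

\begin{definition}
A {\it packing}\/ in a weighting $w$ is a finite family of pairs $(S_j,u_j)$,
where $\abs{S_j}\ge2$ and $u_j$ is a weighting on $S_j$, such that
$\sum_ju_j\le w$. Its {\it value}\/ is
\[
  \sum_j\phi_{S_j}(u_j)\binom{\abs{S_j}+1}{3}.
\]
The supremum of the values of the packings in $w$ is denoted by $\pk(w)$.
\end{definition}

Our main theorem is the following.

\begin{theorem}\label{th:main}
For every $n\ge2$ and every (non-negative) weighting $w$ on $[n]$,
\[
  \pk(w)\ \le\ \min_{d\in R_n}w\cdot d\ \le\ \la(w)\ \le\ C\,\pk(w).
\]
\end{theorem}

We have just shown the first inequality, and the second holds because
$P_n\subseteq R_n$. The third is proved in Section~\ref{se:proof}. In the rest
of this section we draw the consequences.

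\subsection{Consequences for $P_n$ and $Q_n$} \label{sub:conseq}

The dual form of the theorem is a local-to-global principle. The function $h$
in it need not be a metric, and the semimetrics $\rho_S$ need not be related to
one another.

\begin{theorem}\label{th:local}
Let $h$ be a weighting on $[n]$. Suppose that for each $S\subseteq[n]$ with
$\abs S\ge2$ there is a $\rho_S\in\CUT(S)$ such that
\begin{equation}\label{eq:local}
  \rho_S\le h|_S\qquad\text{and}\qquad
  \sum_{\{i,j\}\subseteq S}\rho_S(i,j)\ge\binom{\abs S+1}{3}.
\end{equation}
Then some $p\in P_n$ satisfies $p\le Ch$. Conversely, if some $p\in P_n$
satisfies $p\le h$, then such semimetrics $\rho_S$ exist.
\end{theorem}
\begin{proof}
For any weighting $w$ and any packing in it, we have
$w\cdot h\ge\sum_ju_j\cdot\rho_{S_j}$. By \eqref{eq:sparse} and
\eqref{eq:local}, this is at least the value of the packing. Hence
$w\cdot Ch\ge\la(w)$ by Theorem~\ref{th:main}. If $Ch$ were outside the
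polyhedron $P_n+\RR_+^{\binom n2}$, a separating hyperplane would have a
non-negative normal $w$ with $w\cdot Ch<\la(w)$. For the converse, take
$\rho_S=p|_S$.
\end{proof}

We now obtain the characterisation announced in the introduction.

\begin{theorem}\label{th:Qn}
We have $Q_n\subseteq R_n$. For every $d\in R_n$ there are $p\in P_n$ and
$q\in Q_n$ with
\[
  p\le Cd\qquad\text{and}\qquad d\le q\le(C+2)\,d.
\]
\end{theorem}
\begin{proof}
The inclusion is clear. Theorem~\ref{th:local}, with $h=d$ and $\rho_S=d|_S$,
gives~$p$. Let $e$ be the metric in which all distances are $1$, and put
$q=p+d+e$. The clique inequalities with $\abs S=2$ say that $e\le d$, so $q$
obeys the stated bounds. Now $e$ is a positive multiple of the sum of all cut
semimetrics, and so it is an interior point of $\CUT_n$. By
\eqref{eq:minkowski}, $q$ is an interior point of $\close{Q_n}$. As $Q_n$ is
convex, $q\in Q_n$.
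\end{proof}

For instance, every metric of negative type embeds in $\ell_1$ with distortion
$O(\sqrt{\log n})$ \cite{CNR}. If it satisfies \eqref{eq:clique}, it therefore
agrees with a member of $Q_n$ up to a factor $O(\sqrt{\log n})$. This order is
best possible, as one sees by scaling up the examples of \cite{NY}.

The next two examples show that the constant cannot tend to $1$, and that the
entrywise comparison cannot be replaced by a dilation.

\begin{example}
Let $w$ be the star with $n-1$ edges of weight $1$, so that
$\la(w)=\lfloor n^2/4\rfloor$. The path metric of this star with all edge
lengths $(n+4)/6$ lies in~$R_n$. Thus no constant below $3/2$ can replace $C$
in Theorem~\ref{th:main}.
\end{example}

\begin{example}
Let $d$ be the path metric of the cycle $1,2,3,4$. Then $\lambda d\in R_4$ for
all $\lambda\ge2$, and the linear form
\[
  d(1,2)+d(2,3)+d(3,4)+d(1,4)-d(1,3)-d(2,4)
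\]
vanishes at $\lambda d$. At $d_U$ the form equals $b(U)^2$, where
$b=(1,-1,1,-1)$, and hence it is at least $2$ on $\close{Q_4}$. So no multiple
of $R_4$ is contained in $\close{Q_4}$, and the weights in
Theorem~\ref{th:main} must be non-negative.
\end{example}

\subsection{Further consequences} \label{sub:further}

A point of $P_n$ is the matrix of expected distances in a random layout. The
following corollary says that every finite subset of $\ell_1$, and hence of
Euclidean space, has a random ordering that preserves locality. It assumes no
clique inequalities, and the constant does not depend on the dimension.

\begin{corollary}\label{co:locality}
Let $d\in\CUT_n$ be a metric. There is a random layout $\pi$ such that, for all
$i\ne j$,
\[
  \EE\,\abs{\pi(i)-\pi(j)}\ \le\ 55\,C\,d(i,j)
  \max_{r\ge d(i,j)}\frac{\abs{B(i,r)}}{r}.
\]
\end{corollary}
\begin{proof}
Let $h(i,j)$ be the smaller of the two numbers
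$d(i,j)\max_{r\ge d(i,j)}\abs{B(v,r)}/r$ with $v\in\{i,j\}$. We check
\eqref{eq:local} for $55h$. Let $\abs S=k\ge2$, and let $r_0$ be the least
radius for which some ball $B(z,r_0)$ with $z\in S$ contains more than $k/2$
points of~$S$. Then $r_0>0$, and each point of $S$ is at distance at least
$r_0$ from at least $k/2$ points of~$S$.

Write $d=\sum_U\lambda_Ud_U$. Select each $U$ independently with probability
$1-e^{-\lambda_U/r_0}$. The selected cuts divide $[n]$ into cells. Form a set
$T$ by including each cell independently with probability $1/2$. Then
\[
  \Pr[i\in T,\ j\notin T]=\tfrac14\bigl(1-e^{-d(i,j)/r_0}\bigr).
\]
Independently choose $\theta$ uniformly in $[r_0,2r_0]$, put
$X=S\cap T\cap B(z,\theta)$, and let $\rho_S=5k\,\EE\,d_X$. If $i,j\in S$
satisfy $d(z,i)\le r_0\le d(i,j)$, then $\Pr[i\in X,\ j\notin X]>1/7$. So the
distances of $\rho_S$ sum to at least $5k^3/28>\binom{k+1}3$.

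Now suppose $\rho_S(i,j)>0$, and put $x=d(i,j)$. One of $i,j$ lies in
$B(z,2r_0)$, so the balls of radius $3r_0+x$ around $i$ and $j$ both contain
$B(z,r_0)$. Hence $h(i,j)\ge kx/(2(3r_0+x))$. The pair is separated by $T$ with
probability at most $x/(2r_0)$, and by $B(z,\theta)$ with probability at most
$x/r_0$. Therefore
\[
  \rho_S(i,j)\le5k\min\Bigl\{1,\frac{3x}{2r_0}\Bigr\}
  \le5k\cdot\frac{11}{2}\cdot\frac{x}{3r_0+x}\le55\,h(i,j).\qedhere
\]
\end{proof}

In the {\it single-row facility layout problem}\/ \cite{AL}, each $i\in[n]$ is
an interval of positive integer length $\ell_i$. The intervals are placed side
by side, and distances are measured between their centres. The clique
inequalities become
\begin{equation}\label{eq:wclique}
  \sum_{\{i,j\}\subseteq S}\ell_i\ell_j\,d(i,j)\ \ge\
  \frac16\Bigl(\ell(S)^3-\sum_{i\in S}\ell_i^3\Bigr).
\end{equation}
The gap remains bounded, whatever the lengths.

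\begin{corollary}
If $d\in\CUT_n$ satisfies \eqref{eq:wclique} for all $S$, then there is a
random single-row layout whose expected distances are at most $(770C+1)\,d$.
\end{corollary}
\begin{proof}
The case $\abs S=2$ gives $d(i,j)\ge(\ell_i+\ell_j)/2$ for $i\ne j$. Replace
each $i$ by $\ell_i$ copies. Put distinct copies of $i$ and $j$ at distance
$d(i,j)+(\ell_i+\ell_j)/2$, also when $i=j$. This metric is
$\ell_1$-embeddable. Consider a ball of radius $r\ge\ell_i$ around a copy
of~$i$, and let $S$ be the set of intervals with a copy in it. These have
lengths at most $r$ and mutual $d$-distances at most~$2r$. By
\eqref{eq:wclique}, $\ell(S)^3-r\ell(S)^2\le6r\ell(S)^2$, so the ball has at
most $7r$ points.

For $i\ne j$, the distance between copies of $i$ and $j$ lies between $\ell_i$
and $2d(i,j)$. Corollary~\ref{co:locality} thus gives a random layout of the
copies in which their expected distance is at most $770C\,d(i,j)$. Choose one
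copy of each interval, uniformly and independently, and order the intervals as
the chosen copies are ordered. Given the layout and the choices for $i$ and
$j$, the expected total length of the intervals between $i$ and $j$ is at most
the number of copies between the two chosen ones. It remains to add
$(\ell_i+\ell_j)/2\le d(i,j)$.
\end{proof}

Theorem~\ref{th:local} also applies to metrics that are far from $\ell_1$.

\begin{corollary}\label{co:average}
Let $d$ be a metric on $[n]$ that satisfies \eqref{eq:clique}, and suppose that
each restriction $d|_S$ has average distortion at most~$\alpha$. Then some
$p\in P_n$ satisfies $p\le C\alpha d$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:local} with $h=\alpha d$.
\end{proof}

So, for any class of metrics closed under restriction, the integrality gap for
MinLA is at most a constant times the gap for uniform sparsest cut on at most
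$n$ points. With the values of $\alpha$ in Subsection~\ref{sub:lit1}, one gets
the gap bounds of Subsection~\ref{sub:lit2} without their factors
$\log\log n$. We mention these two cases only as illustrations, and make no
claim about approximation algorithms.

Finally, consider the bandwidth problem. The {\it local density}\/ of a
connected graph is $\Delta=\max_{i,\,r\ge1}(\abs{B(i,r)}-1)/(2r)$. Even trees
can have bounded local density and unbounded bandwidth \cite{CS}. This cannot
happen for the relaxation over $P_n$.

\begin{corollary}
Let $G=([n],E)$ be connected, with $n\ge2$, and suppose that all restrictions
of its path metric $d$ have average distortion at most~$\alpha$. Then
\[
  \Delta/2\ \le\ \min_{p\in P_n}\ \max_{\{i,j\}\in E}p(i,j)\ \le\
  2C\alpha\Delta .
\]
\end{corollary}
\begin{proof}
In any layout, $k$ points other than $i$ have average distance at least $k/4$
from~$i$. If $p\le\beta$ on $E$, then $p\le\beta d$, so
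$\beta r\ge(\abs{B(i,r)}-1)/4$. This is the lower bound. In the metric
$2\Delta d$, the $t$-th nearest other point to any point is at distance at
least~$t$. The distances in a $k$-set therefore sum to at least
$\frac k2\binom k2\ge\binom{k+1}3$, and Corollary~\ref{co:average} applies.
\end{proof}

\section{Ordered Partitions and Flows} \label{se:halving}

To see what is needed for Theorem~\ref{th:main}, suppose that we split $[n]$
recursively along sparsest cuts, and that these cuts happen to be balanced. The
cost of splitting $S$ is then at most a constant times the value of the pair
$(S,w|_S)$. But an edge may lie in about $\log n$ of the sets $S$, so these
pairs do not form a packing. Our remedy is to insert further cuts, after which
the earlier pairs can make do with {\it half}\/ of what they used inside the
parts. Their total use of an edge is then a geometric series. In this section
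we show that such cuts can always be found at small cost.

\subsection{Definitions} \label{sub:defs}

Let $w$ be a weighting on $V$, and let $\cP=(Z_1,\dots,Z_m)$ be an ordered
partition of~$V$. A pair is {\it crossing}\/ if its elements lie in different
parts $Z_a$ and $Z_b$, with $a<b$ say. Such a pair {\it passes}\/ the parts
$Z_a,\dots,Z_b$. We write $w=w^\times+w^\circ$, where $w^\times$ is supported
on the crossing pairs and $w^\circ$ on the others. The {\it width}\/ of $\cP$
is the maximum, over the parts, of the total weight of the crossing pairs that
pass the part.

\begin{fact}\label{fa:width}
Let $\cP$ have width $\omega$.
\renewcommand{\theenumi}{\roman{enumi}}
\begin{enumerate}
\item\label{w:prefix} If $w(X,V\setminus X)\le c$ for every set
$X=Z_1\cup\dots\cup Z_t$, then $\omega\le2c$.
\item\label{w:refine} Replacing each part $Z$ by an ordered partition of $Z$,
of width at most $\omega'$ with respect to $w|_Z$, gives an ordered partition
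of width at most $\omega+\omega'$.
\item\label{w:restrict} Restricting $\cP$ and $w$ to a subset does not increase
the width. Hence any ordered partitions of $V$ have a common refinement whose
width is at most the sum of their widths.
\item\label{w:cost} Each part satisfies $w(Z,V\setminus Z)\le\omega$. If a
layout $\pi$ of $V$ lists the parts one after the other, in their order, then
$w^\times\cdot D(\pi)\le(\abs V-1)\,\omega$.
\end{enumerate}
\end{fact}
\begin{proof}
A crossing pair that passes $Z_t$ is separated by $Z_1\cup\dots\cup Z_{t-1}$ or
by $Z_1\cup\dots\cup Z_t$. This gives (\ref{w:prefix}). In (\ref{w:refine}), a
pair that passes a new part inside $Z$ either lies in $Z$ or passes~$Z$. The
first claims of (\ref{w:restrict}) and (\ref{w:cost}) are immediate. A common
refinement is obtained by splitting each part of one partition according to the
next partition. Finally, a crossing pair that straddles the gap between the
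positions $k$ and $k+1$ of $\pi$ passes the part that occupies position~$k$.
\end{proof}

A {\it demand}\/ is a vector $b\in\RR^V$ with $b(V)=0$. A {\it flow}\/ for $b$
is an antisymmetric function $F$ on $V\times V$ with $\sum_jF(i,j)=b(i)$ for
all~$i$. We say that $w$ {\it routes}\/ $b$ if there is such a flow with
$\abs F\le w$. By the max-flow min-cut theorem, this is equivalent to
\begin{equation}\label{eq:cutcond}
  b(X)\le w(X,V\setminus X)\qquad(X\subseteq V).
\end{equation}
If $w$ routes $b$ and $w'$ routes $b'$, then $w+w'$ routes $b\pm b'$.

A {\it network}\/ is a triple $(V,w,\tau)$, where $\tau\in\RR_+^V$. One should
think of $\tau(i)$ as the capacity of an edge from $i$ to an additional vertex,
the {\it root}. For $Z\subseteq V$ put
\[
  \tau_Z(i)=\tau(i)+w(\{i\},V\setminus Z)\quad(i\in Z),\qquad
  \partial Z=\tau_Z(Z).
\]
Thus $\partial$ is the cut function of the graph with the root added. We call
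$(Z,w|_Z,\tau_Z)$ the {\it subnetwork}\/ on~$Z$. A subnetwork of a subnetwork
is a subnetwork of the original one.

\begin{definition}
A weighting on $V$ is a {\it substitute}\/ for the network $(V,w,\tau)$ if it
routes every demand $b$ with $\abs b\le\tau$ that $w$ routes.
\end{definition}

A substitute remains one if it is increased, or if $\tau$ is decreased. If $u$
is a substitute for $(V,w,\tau)$, then so is every substitute for $(V,u,\tau)$.
Substitutes can also be assembled from pieces:

\begin{lemma}\label{le:glue}
Let $V$ be partitioned, and for each part $Z$ let $u_Z$ be a substitute for the
subnetwork on~$Z$. Then $w^\times+\sum_Zu_Z$ is a substitute for $(V,w,\tau)$.
\end{lemma}
\begin{proof}
Let $F$ be a flow for $b$, where $\abs F\le w$ and $\abs b\le\tau$. Its
restriction to a part $Z$ is a flow for a demand $b_Z$ with
$\abs{b_Z}\le\tau_Z$. Replace this restriction by a flow for $b_Z$ that is
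bounded by~$u_Z$.
\end{proof}

A network is {\it $\beta$-linked}\/ if
\[
  w(X,V\setminus X)\ge\beta\min\{\tau(X),\tau(V\setminus X)\}
  \qquad(X\subseteq V).
\]
In that case $w/\beta$ routes {\it every}\/ demand with $\abs b\le\tau$, by
\eqref{eq:cutcond}. A subset is called $\beta$-linked if its subnetwork is.

We can now state the goal of this section.

\begin{proposition}\label{pr:halving}
Every network $(V,w,\tau)$ has an ordered partition of width at most
$256\,\tau(V)$ for which $21w^\times+\half w^\circ$ is a substitute.
\end{proposition}

\begin{example}
Let $w$ be a path with unit weights, and let $\tau$ be $1$ at its ends and $0$
elsewhere. No edge can be halved, so every edge must be crossing. The partition
into singletons, in their natural order, has width at most~$2$. Thus the number
of parts and the total crossing weight cannot be bounded in terms of $\tau(V)$,
although the width can.
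\end{example}

\subsection{Three lemmas} \label{sub:lemmas}

The first lemma treats a single demand.

\begin{lemma}\label{le:chain}
Suppose that $w$ routes $b$, and let $0<\eps\le1$. There is an ordered
partition of width at most $\|b\|_1/\eps$ for which $w^\times+\eps w^\circ$
routes~$b$.
\end{lemma}
\begin{proof}
By induction on $\abs V$, we find an ordered partition and a flow $F$ for $b$
such that $\abs F\le\eps w$ inside the parts, and
\begin{equation}\label{eq:forward}
  \eps w(i,j)\le F(i,j)\le w(i,j)
\end{equation}
whenever $i$ lies in an earlier part than~$j$.

Let $\lambda\in[0,1]$ be least such that $\lambda w$ routes $b$, and let $F$ be
a flow for $b$ with $\abs F\le\lambda w$. If $\lambda\le\eps$, take a single
part. Otherwise, by \eqref{eq:cutcond}, some set $X$ has
$b(X)=\lambda w(X,V\setminus X)>0$. This forces $F(i,j)=\lambda w(i,j)$ for all
$i\in X$ and $j\notin X$. The restrictions of $F$ to $X$ and to $V\setminus X$
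are flows for certain demands, which $w|_X$ and $w|_{V\setminus X}$ route.
Replace these restrictions by the flows given by induction, and put the parts
of $X$ before those of $V\setminus X$.

If $Y$ is the union of an initial sequence of parts, then \eqref{eq:forward}
gives $\eps w(Y,V\setminus Y)\le b(Y)\le\|b\|_1/2$. Now use
Fact~\ref{fa:width}(\ref{w:prefix}).
\end{proof}

\begin{lemma}\label{le:linked}
Every network has an ordered partition of width at most $\tau(V)$ into
$\half$-linked parts.
\end{lemma}
\begin{proof}
We use induction on $\abs V$. If the network is not $\half$-linked, choose $X$
with $c:=w(X,V\setminus X)<\half\min\{\tau(X),\tau(V\setminus X)\}$. Then
\begin{equation}\label{eq:drop}
  \partial X\le\tau(V)-c\qquad\text{and}\qquad
  \partial(V\setminus X)\le\tau(V)-c.
\end{equation}
The ordered partition $(X,V\setminus X)$ has width~$c$. Apply the induction
hypothesis to both subnetworks, and use Fact~\ref{fa:width}(\ref{w:refine}).
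\end{proof}

The difficulty in Proposition~\ref{pr:halving} is that one partition has to
serve all demands. The third lemma describes a situation in which $32$ demands
can stand for all the others. Put $s=\tau(V)$. We call a set $Z$ {\it weak}\/
if it is contained in a set $W\subseteq V$ with $\partial W\le s/4$, and
{\it strong}\/ otherwise.

\begin{lemma}\label{le:many}
Let $(V,w,\tau)$ be $\half$-linked, with $s>0$. Suppose that there are disjoint
strong $\half$-linked sets $Z_1,\dots,Z_k$ with $\sum_l\partial Z_l\ge8s$. Then
the conclusion of Proposition~\ref{pr:halving} holds.
\end{lemma}
\begin{proof}
Each $\partial Z_l$ exceeds $s/4$, so we may assume that $k\le32$. Put
\[
  \sigma_l=\frac{s}{\partial Z_l}\,\tau_{Z_l}.
\]
This vector is supported on $Z_l$, has sum $s$, and satisfies
$\sigma_l/4\le\tau_{Z_l}$.

We first show that $20w$ routes $\tau-\sigma_l$. Since $Z_l$ is strong, there
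is a flow of value $s/4$ from the root to~$Z_l$. Decompose it into paths, stop
each path at its first vertex in $Z_l$, and delete the root. Let $\tau'(i)$ and
$\sigma'(i)$ be the amounts that now start and end at~$i$. Then
$0\le\tau'\le\tau$ and $0\le\sigma'\le\tau_{Z_l}$, both vectors have sum $s/4$,
and $w$ routes $\tau'-\sigma'$. As $V$ is $\half$-linked, $2w$ routes
$\tau/4-\tau'$. As $Z_l$ is $\half$-linked, $2w$ routes $\sigma'-\sigma_l/4$.
Adding up, $5w$ routes $(\tau-\sigma_l)/4$, as claimed.

Apply Lemma~\ref{le:chain}, with $\eps=1/80$, to each of the demands
$(\tau-\sigma_l)/20$. They have $\ell_1$-norm at most $s/10$, so each of the
resulting partitions has width at most $8s$. Take a common refinement, of width
at most $256s$. With respect to it, the weighting
\[
  u=20w^\times+\tfrac14w^\circ
\]
routes each of the demands $\tau-\sigma_l$.

Now let $b$ be any demand with $\abs b\le\tau$, and fix~$l$. There is a family
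of weighted paths, possibly of length zero, which respects the capacities $u$
and in which the amount $\tau(i)$ starts at $i$ and the amount $\sigma_l(i)$
ends at~$i$. Multiply the weight of each path starting at $i$ by
$b(i)/\tau(i)\in[-1,1]$. This shows that $u$ routes $b-b_l$ for some demand
$b_l$ with $\abs{b_l}\le\sigma_l$. Since $Z_l$ is $\half$-linked, $b_l$ is
routed by $(2s/\partial Z_l)\,w|_{Z_l}$. So $b$ is routed by each of the
weightings
\[
  u+\frac{2s}{\partial Z_l}\,w|_{Z_l}\qquad(l=1,\dots,k).
\]
It is therefore routed by their convex combination with coefficients
proportional to $\partial Z_l$. The sets $Z_l$ are disjoint and
$\sum_l\partial Z_l\ge8s$, so this combination is at most
$u+\frac14w\le21w^\times+\half w^\circ$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:halving}} \label{sub:halving}

\begin{proof}
We use induction on $\abs V$, and put $s=\tau(V)$. If the network is
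$2$-linked, then $w/2$ is a substitute and a single part will do. This covers
the cases $\abs V=1$ and $s=0$.

If the network is not $\half$-linked, choose $X$ and $c$ as in the proof of
Lemma~\ref{le:linked}, and apply the induction hypothesis to the subnetworks on
$X$ and $V\setminus X$. By \eqref{eq:drop}, the concatenation of the two
partitions has width at most $c+256(s-c)\le256s$. Lemma~\ref{le:glue} shows
that it has the required property.

From now on the network is $\half$-linked but not $2$-linked.

\smallskip\noindent{\it Step 1: splitting.}
We maintain a partition of $V$ into $\half$-linked parts, starting with the
single part~$V$. Call a part {\it active}\/ if it is strong and not $2$-linked;
thus $V$ is active. If at any time the values $\partial Z$ of the active parts
sum to at least $8s$, then Lemma~\ref{le:many} finishes the proof. We assume
that this never happens.

In each round, pick an active part~$Z$. It has a subset $X$ with
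\[
  w(X,Z\setminus X)<2\min\{\tau_Z(X),\tau_Z(Z\setminus X)\}
  \le\partial Z<8s.
\]
Both $X$ and $Z\setminus X$ are non-empty, and both $\partial X$ and
$\partial(Z\setminus X)$ are less than $16s$. Apply Lemma~\ref{le:linked} to
their subnetworks. This gives an ordered partition of $Z$, of width at most
$24s$, into at least two $\half$-linked sets. These replace~$Z$. After finitely
many rounds no active part is left.

Let $A_t$ be the union of the inactive parts created in round~$t$. The
complement of $A_1\cup\dots\cup A_t$ is the union of the parts that are active
after round $t$, so the cut between the two has weight less than $8s$. Hence
$(A_1,A_2,\dots)$, with empty sets omitted, has width at most $16s$. Order the
parts within $A_t$ as they were ordered in round~$t$. By Fact~\ref{fa:width},
we obtain an ordered partition $\cP_0$ of width at most $40s$. All its parts
are $\half$-linked, and each of them is weak or $2$-linked.

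\smallskip\noindent{\it Step 2: grouping the weak parts.}
We claim that the weak parts of $\cP_0$ are covered by disjoint sets
$W_1,\dots,W_r$, each of which is a union of parts and has
$\partial W_j\le s/2$.

Take a weak part, and a set $W$ containing it with $\partial W\le s/4$. Let
$W'$ be the union of the parts $Z$ with
$\tau_Z(Z\cap W)\ge\tau_Z(Z\setminus W)$. It contains the given part. An edge
cut by $W'$ joins two parts, or a part and the root. If it is not cut by $W$,
then one of its ends lies in $W\triangle W'$. Moreover, $W'$ cuts no edge
inside a part. Writing $c_Z=w(Z\cap W,Z\setminus W)$, and using that the parts
are $\half$-linked, we get
\begin{align*}
  \partial W'
  &\le\partial W-\sum_Zc_Z
      +\sum_Z\min\{\tau_Z(Z\cap W),\tau_Z(Z\setminus W)\}\\
  &\le\partial W+\sum_Zc_Z\ \le\ 2\,\partial W\ \le\ s/2 .
\end{align*}
So there is a cover with all the claimed properties except disjointness. Choose
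one that minimises $\sum_j\abs{W_j}$, and discard empty sets. Like every cut
function, $\partial$ satisfies
\[
  \partial(W_i\setminus W_j)+\partial(W_j\setminus W_i)
  \le\partial W_i+\partial W_j .
\]
If two of the sets met, we could therefore replace one of them by its
difference with the other. This contradicts minimality, and the claim follows.

\smallskip\noindent{\it Step 3: induction.}
Since $\partial V=s>s/2$, each $W_j$ is a proper subset of~$V$. The induction
hypothesis gives an ordered partition $\cP_j$ of its subnetwork, of width at
most $128s$. Replace each part of $\cP_0$ that lies in $W_j$ by the restriction
of $\cP_j$ to that part. The result $\cP$ has width at most
$40s+128s\le256s$.

Now apply Lemma~\ref{le:glue} to the partition of $V$ formed by the sets $W_j$
and the parts of $\cP_0$ outside them. On $W_j$ use the substitute given by
$\cP_j$. Each remaining part $Z$ is $2$-linked, and there we use $\half w|_Z$.
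The substitute so obtained is at most $21w$. A pair that lies inside a part of
$\cP$ lies inside a part of some $\cP_j$, or inside one of the remaining parts,
and on such a pair the substitute equals $\half w$. It is therefore at most
$21w^\times+\half w^\circ$, taken with respect to~$\cP$.
\end{proof}

\section{Constructing a Layout and a Packing} \label{se:proof}

We build the layout and the packing together. For the sake of the induction we
also set aside a substitute, which represents the capacity reserved for the
larger sets of the packing. Put
\[
  N=256+2+42\cdot256=11010 .
\]

\begin{proposition}\label{pr:induction}
For every network $(V,w,\tau)$ there are a substitute $u\le42w$, a packing in
$42w-u$, and a layout $\pi$ of $V$ such that the value $\nu$ of the packing
satisfies
\begin{equation}\label{eq:goal}
  w\cdot D(\pi)\ \le\ (\abs V-1)\,\tau(V)+15N^3\nu .
\end{equation}
\end{proposition}
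\begin{proof}
We use induction on $m=\abs V$. The case $m=1$ is trivial, so let $m\ge2$.

\smallskip\noindent{\it Step 1: sparsest cuts.}
Call a set $Y$ {\it large}\/ if $\abs Y-1>(m-1)/N$. Starting with $V$,
repeatedly split a large part $Y$ in two along a cut that attains
$\phi_Y(w|_Y)$. Let $\cY$ be the partition reached when no large part is left.
Among the sets that were split, let $S$ be one of greatest sparsity, and put
$y=\phi_S(w|_S)$. Note that $S$ is a union of members of~$\cY$.

The weight of each cut was at most $y$ times the number of pairs it separated.
So the total weight $c$ of the pairs that join different members of $\cY$
satisfies
\begin{equation}\label{eq:c}
  c\le ym^2/2 .
\end{equation}
Since $S$ is large, $\abs S-1\ge(m-1)/N$ and $\abs S\ge m/N$. Thus
\begin{equation}\label{eq:S}
  (m-1)\,m^2\le6N^3\binom{\abs S+1}{3}.
\end{equation}

\smallskip\noindent{\it Step 2: halving.}
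Put $\tau'=\tau+y\abs S\chi^S$. For $Y\in\cY$, let $(Y,w|_Y,\tau'_Y)$ be the
subnetwork of $(V,w,\tau')$, and let $s_Y=\tau'_Y(Y)$. By \eqref{eq:c},
\begin{equation}\label{eq:sY}
  \sum_{Y\in\cY}s_Y=\tau(V)+y\abs S^2+2c\le\tau(V)+2ym^2 .
\end{equation}
Proposition~\ref{pr:halving} gives an ordered partition $\cP_Y$ of $Y$, of
width at most $256s_Y$, such that
\[
  \hat w_Y=21(w|_Y)^\times+\half(w|_Y)^\circ
\]
is a substitute for $(Y,w|_Y,\tau'_Y)$. For a part $Z$ of $\cP_Y$, define
\[
  \tau^Z(i)=2\tau'_Y(i)+42\,w(\{i\},Y\setminus Z)\qquad(i\in Z).
\]
By Fact~\ref{fa:width}(\ref{w:cost}),
\begin{equation}\label{eq:tauZ}
  \tau^Z(Z)\le(2+42\cdot256)\,s_Y=(N-256)\,s_Y .
\end{equation}
We have $\abs Z<m$, because $V$ is large and $Y$ is not. Apply the induction
hypothesis to $(Z,w|_Z,\tau^Z)$. We obtain a substitute $u_Z\le42w|_Z$, a
packing of value $\nu_Z$ in $42w|_Z-u_Z$, and a layout~$\pi_Z$.

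\smallskip\noindent{\it Step 3: the substitute.}
The subnetwork of $(Y,\hat w_Y,\tau'_Y)$ on $Z$ is
$(Z,\half w|_Z,\half\tau^Z)$, and $\half u_Z$ is a substitute for it. By
Lemma~\ref{le:glue},
\[
  \tilde u_Y=21(w|_Y)^\times+\half\sum_{Z\in\cP_Y}u_Z
\]
is a substitute for $(Y,\hat w_Y,\tau'_Y)$, and hence for $(Y,w|_Y,\tau'_Y)$.
Let $u$ equal $\tilde u_Y$ inside each $Y\in\cY$, and $w$ on all other pairs.
By Lemma~\ref{le:glue} again, $u$ is a substitute for $(V,w,\tau')$, and hence
for $(V,w,\tau)$.

\smallskip\noindent{\it Step 4: the packing.}
We claim that
\begin{equation}\label{eq:keep}
  \phi_S(u|_S)\ge y .
\end{equation}
Consider the network $(S,w|_S,y\abs S\chi^S)$. In its subnetwork on a member
$Y\subseteq S$ of $\cY$, the root capacities are at most $\tau'_Y$. So
Lemma~\ref{le:glue} shows that $u|_S$ is a substitute for this network. Given
$\emptyset\ne X\subsetneq S$, define the demand
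\[
  b=y\,\abs{S\setminus X}\,\chi^X-y\,\abs X\,\chi^{S\setminus X}.
\]
The weighting on $S$ with constant value $y$ routes $b$. Every cut is at least
as heavy in $w|_S$ as in that weighting, so $w|_S$ routes $b$ by
\eqref{eq:cutcond}. As $\abs b\le y\abs S\chi^S$, it follows that $u|_S$
routes~$b$. Thus $u(X,S\setminus X)\ge b(X)=y\abs X\abs{S\setminus X}$, which
proves \eqref{eq:keep}.

Take the pair $(S,u|_S)$ together with the packings of all the sets~$Z$. Inside
a set $Z$ we have $u+u|_S\le2u=u_Z$, and the packing of $Z$ uses at most
$42w-u_Z$. On every other pair, $u+u|_S\le2u\le42w$, and nothing else is used.
So $u\le42w$, and we have a packing in $42w-u$. By \eqref{eq:keep}, its value
satisfies
\begin{equation}\label{eq:nu}
  \nu\ge y\binom{\abs S+1}{3}+\sum_Z\nu_Z .
\end{equation}

\smallskip\noindent{\it Step 5: the layout.}
Let $\pi$ list the members of $\cY$ in any order, the parts within $Y$ in the
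order $\cP_Y$, and the elements of $Z$ in the order~$\pi_Z$. The pairs between
different members of $\cY$ cost at most $(m-1)c$. The crossing pairs of $\cP_Y$
cost at most $256(\abs Y-1)s_Y$, by Fact~\ref{fa:width}(\ref{w:cost}). The
pairs inside a part $Z$ of $\cP_Y$ cost at most
$(N-256)(\abs Z-1)s_Y+15N^3\nu_Z$, by induction and \eqref{eq:tauZ}. Since no
member of $\cY$ is large, we obtain
\begin{align*}
  w\cdot D(\pi)
  &\le(m-1)c+\sum_{Y\in\cY}N(\abs Y-1)\,s_Y+15N^3\sum_Z\nu_Z\\
  &\le(m-1)\Bigl(c+\sum_{Y\in\cY}s_Y\Bigr)+15N^3\sum_Z\nu_Z\\
  &\le(m-1)\,\tau(V)+\tfrac52\,y\,(m-1)m^2+15N^3\sum_Z\nu_Z ,
\end{align*}
where the last line uses \eqref{eq:c} and \eqref{eq:sY}. Now \eqref{eq:goal}
follows from \eqref{eq:S} and \eqref{eq:nu}.
\end{proof}

The main theorem is the case $\tau=0$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:induction}, applied to $([n],w,0)$, gives a packing in
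$42w$ whose value $\nu$ satisfies $\la(w)\le15N^3\nu$. Dividing its weightings
by $42$ gives a packing in $w$ of value $\nu/42$. Hence
$\la(w)\le630N^3\pk(w)$, and $630N^3<10^{15}$.
\end{proof}

\section{Concluding Remarks} \label{se:end}

Up to a constant factor in each distance, the members of $Q_n$ are the
$\ell_1$-embeddable metrics that satisfy the clique inequalities. For
non-negative weights, all other facets of $\close{Q_n}$ together can therefore
improve the bound from $R_n$ by a constant factor only. Any unbounded gap in a
relaxation that includes the clique inequalities is due to its relaxing the cut
cone.

Three questions remain. First, the best constant for $R_n$ lies between $3/2$
and $10^{15}$, and we expect it to be small. Second, our construction uses
exact sparsest cuts and exact tests of linkedness. It would be useful to sample
the layout of Corollary~\ref{co:locality} in polynomial time, given coordinates
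for the points. Third, one could ask whether Proposition~\ref{pr:halving} has
an analogue for vertex cuts or for hypergraphs, which might give similar
min-max theorems for other layout problems.

\end{document}
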